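\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The critical re-lifting period of EDMD-based MPC\\ on invariant dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbb X}
\newcommand{\bU}{\mathbb U}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: The stability theorem of Bold, Gr\"une, Schaller, and Worthmann for model predictive control with extended dynamic mode decomposition (EDMD) uses a predictor that lifts the state anew after every step. We determine how many steps~$T$ may instead be taken in the lifted space if the estimated generators have error~$\eps$. We assume an invariant dictionary, a stabilizable linearization with non-zero input matrix, and non-resonant sampling. The answer depends on the spectral radius~$\rho$ of the Koopman matrix transversal to the lifted state manifold. For local exponential stability under worst-case errors, there is no limit if $\rho<1$. If $\rho=1$, the critical period is of order $\eps^{-1/s}\log(1/\eps)$, where $s$ is the size of the largest transversal Jordan block on the unit circle. If $\rho>1$, it is asymptotic to $\log(1/\eps)/\log\max\{\rho_o,\sqrt\rho\}$, where $\rho_o$ is the spectral radius of the observable transversal part. Under two further structural conditions, the last threshold separates semi-global exponential stability from the loss of practical stability on an open set of errors.

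\section{Introduction}

\noindent
Model predictive control (MPC; \cite{GP}) selects each input by optimizing a predicted trajectory. If the predictor is learned from data, its errors are propagated along the whole horizon, and the optimizer reacts to them as if they were real.

Extended dynamic mode decomposition (EDMD; \cite{WKR}) learns such a predictor for a dictionary of functions of the state. The learned model can be iterated in two ways. One may lift the measured state once and remain in the lifted space~\cite{KM,POR}. Then the dynamics in the optimization problem are linear in the lifted state, which is a main attraction of the Koopman approach. Alternatively, one may extract the state after each step and lift it again~\cite{GMSW}, which brings the nonlinear dictionary back into every step. Periodic re-lifting was proposed as a compromise, and tested empirically, in~\cite{Fathi}.

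Bold, Gr\"une, Schaller, and Worthmann~\cite{BGSW} proved practical asymptotic stability of EDMD-based MPC without terminal conditions, assuming an invariant dictionary and cost controllability. This was improved to asymptotic stability in~\cite{SWSBM}, and to exponential stability with a horizon-independent error tolerance in~\cite{MWPNG}. These results concern predictors on the original state space, i.e., re-lifting in every step, as does the robust scheme~\cite{HS}. For linear lifted predictors, local stability was shown in~\cite{SCZ} under stabilizability of the lifted model and a bound on the closed-loop prediction error. In~\cite{AL}, it is deduced from first-order matching on the tangent space of the lifted manifold, and failures without such matching are reported. It has been known since~\cite[Section~5.2]{BBPK} that lifting can create uncontrollable unstable modes, see also~\cite{KKB}. None of these works determines how often one has to re-lift.

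The question is particularly natural in the setting of~\cite{BGSW}: on an invariant dictionary, re-lifting has no effect at all on the exact model. We answer it with three results. First, we determine the critical re-lifting period for local exponential stability (Theorem~\ref{thm:main}). This covers every invariant dictionary, provided that the linearization is stabilizable with non-zero input matrix and sampling is non-resonant. The period is infinite, of order $\eps^{-1/s}\log(1/\eps)$, or asymptotic to $\log(1/\eps)/\log\theta$ with an explicit~$\theta$, according to the transversal spectrum. Second, in the last case and under two structural conditions, we show that the guarantee of~\cite{BGSW} extends up to this threshold and no further (Theorem~\ref{thm:PAS}). Beyond it, an open set of errors drives the closed loop out of a ball whose radius does not depend on~$\eps$. Third, under the same conditions, we deduce that EDMD with noisy data needs about $\theta^{2T}$ samples, on the exponential scale, to support the period~$T$ (Corollary~\ref{cor:data}).

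Section~\ref{sec:koop} introduces the predictor, and Section~\ref{sec:problem} its error dynamics and the problem. The critical period is derived in Section~\ref{sec:main}. Section~\ref{sec:PAS} treats practical stability, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation}: $|\cdot|$ is the Euclidean or the induced norm, $|x|_P^2=x^\top Px$, and $[i:j]=[i,j]\cap\mathbb Z$. For sequences, $\|\cdot\|_I$ is the $\ell^2$-norm over the index set~$I$, which is omitted if it is clear. We write $a\lesssim b$ for $a=O(b)$. Implied constants never depend on $\eps$, the model, $T$, $N$, or the initial state. Dependence on an auxiliary integer~$L$ is marked by an index. A matrix is cyclic if all its eigenvalues have geometric multiplicity one.

\section{Koopman-based prediction with periodic re-lifting}\label{sec:koop}

\noindent
Consider the plant $\dot x=g_0(x)+\sum_{i=1}^m u_ig_i(x)$ on~$\R^n$ with locally Lipschitz $g_i$ and $g_0(0)=0$. As in~\cite{BGSW}, the dictionary consists of the constant function and the components of
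\[
\Phi(x)=(x,\varphi(x)),\qquad \varphi\in\mathcal C^1(\R^n,\R^{n_w}),\quad \varphi(0)=0,\quad D\varphi(0)=0,
\]
where $n_w\ge1$. We impose invariance at the level of the generators.

\begin{assumption}[Invariance]\label{ass:inv}
There are matrices $F_0,\dots,F_m$ and vectors $h_1,\dots,h_m$ such that $D\Phi\,g_0=F_0\Phi$ and $D\Phi\,g_i=F_i\Phi+h_i$, $i\in[1:m]$, hold on~$\R^n$.
\end{assumption}

Write $h=(h_1,\dots,h_m)$ and $F^u=F_0+\sum_iu_iF_i$. The sampled-data system $x^+=f(x,u)$ with zero-order hold and sampling period~$\Delta t$ satisfies
\begin{equation}\label{eq:exact}
\Phi(f(x,u))=K_u\Phi(x)+\kappa_u,\qquad K_u=e^{\Delta tF^u},\quad \kappa_u=\int_0^{\Delta t}e^{\tau F^u}hu\,\mathrm d\tau .
\end{equation}
Partition $K_u$ according to $(x,\varphi)$, and denote its upper right and lower right blocks by $C_u$ and~$H_u$. Differentiating~\eqref{eq:exact} at the origin gives
\[
K_0=\begin{pmatrix}A&C\\0&H\end{pmatrix},\qquad \calB:=\partial_u\kappa_u|_{u=0}=\begin{pmatrix}B\\0\end{pmatrix},
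\]
where $(A,B)$ is the linearization of~$f$.

\begin{assumption}\label{ass:lin}
The pair $(A,B)$ is stabilizable and $B\ne0$. Sampling is non-resonant: no two points of $\operatorname{spec}(F_0)\cup\{0\}$ differ by a non-zero integer multiple of $2\pi\mathrm i/\Delta t$.
\end{assumption}

Both assumptions are in force throughout. Non-resonance holds for all small~$\Delta t$. It is only needed for the following fact.

\begin{lemma}\label{lem:exp}
The map $(F_0,h)\mapsto(K_0,\calB)$ is a local diffeomorphism at the true parameters.
\end{lemma}
\begin{proof}
We have $\exp\big(\Delta t\left(\begin{smallmatrix}F_0&h\\0&0\end{smallmatrix}\right)\big)=\left(\begin{smallmatrix}K_0&\calB\\0&I\end{smallmatrix}\right)$. The eigenvalues of the derivative of the matrix exponential are the divided differences of $\exp$ at pairs of eigenvalues~\cite[Chapter~3]{Higham}. By non-resonance, none vanishes. So the derivative of our map is injective, and the dimensions agree.
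\end{proof}

A \emph{model} is a tuple $(\hat F,\hat h)=(\hat F_0,\dots,\hat F_m,\hat h)$. It is \emph{$\eps$-accurate} if each of these matrices is within $\eps\le1$ of the true one. This is the form of the generator EDMD estimate in~\cite{BGSW}, and the equilibrium is preserved exactly. Hats mark all quantities computed from a model.

Let $P_x$ be the projection onto the first $n$ components. The \emph{predictor with re-lifting period} $T\in\mathbb N$ starts at $z_0=\Phi(\hat x)$, $x_0=\hat x$, and is given by
\begin{equation}\label{eq:pred}
x_{k+1}=P_x(\hat K_{u_k}z_k+\hat\kappa_{u_k}),\qquad
z_{k+1}=\begin{cases}\Phi(x_{k+1})&\text{if $T$ divides }k+1,\\ \hat K_{u_k}z_k+\hat\kappa_{u_k}&\text{otherwise.}\end{cases}
\end{equation}
For $T=1$, this is the surrogate of~\cite{BGSW}. For the exact model, it reproduces the plant for every~$T$.

\section{Transversal error dynamics and problem formulation}\label{sec:problem}

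\noindent
Let $\bX$ and $\bU$ be compact neighborhoods of the origin, and let $\ell(x,u)=|x|_Q^2+|u|_R^2$ with positive definite $Q$ and~$R$.

\begin{algorithm}[MPC with horizon $N$ and period $T\le N$]\label{alg}
At each sampling instant:
\begin{enumerate}
\item[(1)] Measure the state $\hat x$ of the plant.
\item[(2)] Minimize $\sum_{k=0}^{N-1}\ell(x_k,u_k)$ subject to~\eqref{eq:pred}, $u_k\in\bU$, and $x_{k+1}\in\bX$, $k\in[0:N-1]$. Denote the optimal value by $\hat V_N(\hat x)$.
\item[(3)] Apply the first element $\mu(\hat x)$ of a minimizer to the plant.
\end{enumerate}
\end{algorithm}

The choice $T=N$ is MPC without re-lifting. All statements hold for every selection of minimizers. Tightening $\bX$ by~$\eps$, as in~\cite{BGSW}, would not change the proofs.

Let $V_\infty$ be the infinite-horizon value function of the plant under the input constraints alone. Since $\bU$ is compact, optimal controls exist and $V_\infty$ is lower semicontinuous. We fix a sublevel set $S=\{V_\infty\le\bar c\}\subset\operatorname{int}(\bX)$, $\bar c>0$, which is compact.

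Let $P$ and $G$ be the Riccati matrix and the LQR gain of $(A,B,Q,R)$. Set $A_c=A+BG$ and $\bar R=R+B^\top PB$. Then
\begin{equation}\label{eq:ric}
\ell(x,u)+|Ax+Bu|_P^2=|x|_P^2+|v|_{\bar R}^2,\qquad v:=u-Gx .
\end{equation}
In particular, the feedback $u=Gx$ contracts $|\cdot|_P$ near the origin. Hence $S$ is a neighborhood of the origin, and the plant is cost controllable in the sense that $V_\infty(x)\lesssim|x|^2$ on~$S$.

\subsection{Dynamics of the lifting defect}

\noindent
Define the \emph{defect} $w_k$ by $z_k=\Phi(x_k)+(0,w_k)$. It vanishes at $k=0$ and after each re-lifting. The one-step error is
\[
(\calE_k^x,\calE_k^w):=(\hat K_{u_k}-K_{u_k})\Phi(x_k)+\hat\kappa_{u_k}-\kappa_{u_k}.
\]
On $\bX\times\bU$, it satisfies the proportional bound $|\calE_k^x|+|\calE_k^w|\lesssim\eps(|x_k|+|u_k|)$, cf.~\cite[Proposition~5]{BGSW}. Inserting~\eqref{eq:exact} into~\eqref{eq:pred} yields
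\begin{align}
x_{k+1}&=f(x_k,u_k)+e_k,& e_k&:=\hat C_{u_k}w_k+\calE_k^x,\label{eq:x}\\
w_{k+1}&=M_kw_k+\calE_k^w-\Lambda_k\calE_k^x,& M_k&:=\hat H_{u_k}-\Lambda_k\hat C_{u_k},\label{eq:w}
\end{align}
where \eqref{eq:w} refers to steps without re-lifting. Here $\Lambda_k$ is the mean of $D\varphi$ over the segment from $f(x_k,u_k)$ to~$x_{k+1}$. It is small whenever both points are small.

Near the origin, the defect is thus propagated by~$H$ and seen through~$C$. Let $W=\bigcap_{k\ge0}\ker(CH^k)$. With respect to $W^\perp\oplus W$,
\[
H=\begin{pmatrix}H_o&0\\ *&H_W\end{pmatrix},\qquad C=\begin{pmatrix}C_o&0\end{pmatrix},
\]
and $(C_o,H_o)$ is observable. Let $\rho$ and $\rho_o$ be the spectral radii of $H$ and~$H_o$, with $\rho_o=0$ if $W=\R^{n_w}$. We set
\[
\theta:=\max\{\rho_o,\sqrt\rho\}.
\]
If $\rho=1$, let $s$ be the size of the largest Jordan block of~$H$ on the unit circle. The square root has a simple origin: an unobservable mode needs one error to be excited and a second error to be seen.

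Our semi-global results use the condition
\begin{equation}\label{eq:R}\tag{R}
F_i(\{0\}\times W)\subset\{0\}\times W,\qquad i\in[0:m].
\end{equation}
It implies $C_uW=\{0\}$ and $H_uW\subset W$ for all~$u$. It holds if $(C,H)$ is observable. It also holds if all $g_i$ are affine and the observables are linearly independent.

\subsection{Problem statement}

\begin{definition}
Given $N_0\in\mathbb N$, the pair $(\eps,T)$ is \emph{safe} if the origin is locally exponentially stable for $x^+=f(x,\mu(x))$, for every $\eps$-accurate model and all $N\ge\max\{T,N_0\}$. It is \emph{unsafe} if one $\eps$-accurate model makes the origin unstable for all $N\ge T$.
\end{definition}

We seek the boundary between safe and unsafe pairs as $\eps\to0$. Instability alone does not exclude practical asymptotic stability in the sense of~\cite[Definition~6]{BGSW}. The latter asks for $\beta\in\mathcal{KL}$ such that, for each $r>0$ and all sufficiently small~$\eps$, closed-loop solutions satisfy
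\begin{equation}\label{eq:PAS}
|x(k)|\le\max\{\beta(|x(0)|,k),r\}\qquad\forall\,k\in\mathbb N_0.
\end{equation}
We therefore also ask where~\eqref{eq:PAS} is lost.

\section{The critical re-lifting period}\label{sec:main}

\noindent
We first reduce local stability to a linear problem. The linearization of~\eqref{eq:pred} is $z^+=\hat K_0z+\hat\calB u$ with the lifting $x\mapsto(x,0)$. Let $\hat G\hat x$ be the first optimal control for this linear predictor without constraints.

\begin{lemma}\label{lem:lin}
(i) If $A_1$ has spectral radius greater than one, there is $\eta>0$ with the following property. Whenever $|x^+-A_1x|\le\eta|x|$ holds on a ball around the origin, solutions from arbitrarily small initial states leave this ball.

(ii) For a fixed model and fixed $T$ and $N$, the MPC closed loop is locally exponentially stable if and only if $A+B\hat G$ is Schur. It is unstable if the spectral radius of $A+B\hat G$ exceeds one.
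\end{lemma}
\begin{proof}
(i) Split $x=x_++x_-$, where $x_+$ belongs to the eigenvalues outside the closed unit disc. In adapted norms, $|A_1x_+|\ge(1+3\gamma)|x_+|$ and $|A_1x_-|\le(1+\gamma)|x_-|$ for some $\gamma>0$. For small~$\eta$, a solution starting in the cone $|x_-|\le|x_+|$ stays in it, and $|x_+|$ grows by at least the factor $1+2\gamma$, until the ball is left.

(ii) For small $\hat x$, the zero control is admissible and costs at most a fixed multiple of $|\hat x|^2$. So minimizers divided by $|\hat x|$ are bounded. Under this rescaling, the constraints become inactive, and the cost converges locally uniformly to the strictly convex cost of the linear predictor. Hence $f(x,\mu(x))=(A+B\hat G)x+o(|x|)$. This gives sufficiency and, by~(i), instability. Conversely, letting $x(0)\to0$ in an exponential estimate gives the same estimate for the powers of $A+B\hat G$.
\end{proof}

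The linearized plant satisfies Assumptions~\ref{ass:inv} and~\ref{ass:lin} with $\varphi=0$, the same $F_0$ and~$h$, and $F_i=0$ for $i\ge1$. It has $C_u=C$ and $H_u=H$. Dropping $\hat F_1,\dots,\hat F_m$ turns an $\eps$-accurate model of the plant into one of the linearized plant, with the same~$\hat G$. By Lemma~\ref{lem:lin}, it thus suffices to prove safety for the linearized plant.

\subsection{Stability below the threshold}

\noindent
Let $x_u(k)$ be the state of the plant under the controls $u_k\in\bU$, starting at $\hat x\in\bX$. Each step of~\eqref{eq:pred} is locally Lipschitz and differs from the exact step by $O(\eps)(|z_k|+|u_k|)$. By induction, for each fixed~$L$,
\begin{equation}\label{eq:short}
|x_k-x_u(k)|\lesssim_L\eps\big(|\hat x|+\|u\|_{[0:L-1]}\big),\qquad k\in[0:L].
\end{equation}
The next lemma shows that an upper bound on $\hat V_N$ is all that is needed. Its pigeonhole argument is familiar from~\cite{GMTT}.

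\begin{lemma}\label{lem:near}
There are $\eta_0,\eps_0>0$ and $N_0\in\mathbb N$ such that the following holds. If the model is $\eps_0$-accurate, $N\ge N_0$, and $\hat V_N(x)\le V_\infty(x)+\eta_0|x|^2$ on~$S$, then
\begin{equation}\label{eq:lyap}
V_\infty(f(x,\mu(x)))\le V_\infty(x)-\tfrac12|x|_Q^2\qquad\forall\,x\in S.
\end{equation}
In particular, $S$ is forward invariant and the origin is exponentially stable on~$S$.
\end{lemma}
\begin{proof}
Let $\eta_0\le1$, $2\le L\le N$, and let $u$ be a minimizer at $\hat x\in S$. Then $\|u\|\lesssim|\hat x|$, and~\eqref{eq:short} gives
\[
J:=\sum_{k<L}\ell(x_u(k),u_k)\le V_\infty(\hat x)+(\eta_0+O_L(\eps_0))|\hat x|^2.
\]
If $\eps_0$ is small depending on~$L$, then $J\lesssim|\hat x|^2$. So some $k\in[1:L-1]$ satisfies $|x_u(k)|^2\lesssim|\hat x|^2/L$. For large~$L$, this state lies in~$S$. Continuing optimally from it,
\[
\ell(\hat x,u_0)+V_\infty(x_u(1))\le J+V_\infty(x_u(k))\le J+O(1/L)|\hat x|^2.
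\]
Choose $N_0=L$ large, and then $\eta_0$ and $\eps_0$ small.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $C_uW=\{0\}$ and $H_uW\subset W$ for all $u\in\bU$. Let $q\ge1$, $q>\theta$, and $\eta>0$. Then there is $c>0$ such that $\hat V_N(x)\le V_\infty(x)+\eta|x|^2$ holds on~$S$ for every $\eps$-accurate model and all $N\ge T$ with $\eps q^T\le c$.
\end{proposition}
\begin{proof}
Choose $p\in(\theta,q)$. Using adapted norms, any product of $j$ matrices sufficiently close to~$H$ is $O(p^{2j})$. Likewise, any product of $j$ matrices sufficiently close to~$H_o$ is $O(p^j)$. Fix a small $r>0$ and $\gamma<1$ such that $|x|\le r$ implies $x\in\bX$, $Gx\in\bU$, and $|f(x,Gx)|_P\le\gamma|x|_P$. We take $r$ and $c$ so small that $M_k$ is sufficiently close to~$H$ whenever $|x_k|,|x_{k+1}|\le r$ and $u_k=Gx_k$. Note that $\eps\le c$.

Given $\hat x\in S$, apply the first $L$ optimal controls of the plant to the predictor, followed by $u_k=Gx_k$. The optimal trajectory of the plant stays in~$S$. Since $V_\infty(x)\lesssim|x|^2$, it decays exponentially, and we may assume at rate~$\gamma$. By~\eqref{eq:short}, the first $L$ predicted steps are admissible for small~$c$. They cost at most $V_\infty(\hat x)+O_L(c)|\hat x|^2$, and
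\[
|x_L|\le(O(\gamma^L)+O_L(c))|\hat x|.
\]

Suppose that $|x_i|\le r$ for $i\in[L:k]$. Put $a_i=|x_i|+|u_i|$. Let $\bar w_i$ be the $W^\perp$-component of~$w_i$, and $\bar M_i$ the corresponding diagonal block of~$M_i$. Between re-liftings, \eqref{eq:x}, \eqref{eq:w}, and the hypothesis on~$W$ give
\begin{align*}
w_{i+1}&=M_iw_i+O(\eps a_i),\\
\bar w_{i+1}&=\bar M_i\bar w_i+O(\eps)(a_i+|w_i|),\\
|e_i|&\lesssim|\bar w_i|+\eps(a_i+|w_i|).
\end{align*}
The matrices $M_i$, $i<k$, are bounded, and all but the first~$L$ are close to~$H$. We solve both recursions from the last re-lifting. With $a_i=0$ for $i<0$, this gives, for $i\le k$,
\[
|w_i|\lesssim_L\eps\sum_{l<T}p^{2l}a_{i-1-l},\qquad
|\bar w_i|\lesssim_L\eps\sum_{j<T}p^ja_{i-1-j}+\eps^2\sum_{j+l<T}p^{j+2l}a_{i-2-j-l}.
\]
Let $\sigma=\sum_{j<T}p^j\lesssim q^T$. Both $\sum_{l<T}p^{2l}$ and $\sum_{j+l<T}p^{j+l}p^l$ are at most~$\sigma^2$. Young's convolution inequality yields
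\[
\|e\|_{[0:k]}\lesssim_L(\eps\sigma+\eps^2\sigma^2)\|a\|_{[0:k]}\lesssim_Lc\big(|\hat x|+\|x\|_{[L:k]}\big).
\]
On the other hand, $|x_{i+1}|_P\le\gamma|x_i|_P+|e_i|_P$ for $i\in[L:k]$. Hence $\|x\|_{[L:k+1]}\lesssim|x_L|+\|e\|_{[0:k]}$. For small~$c$, we conclude that
\[
\|x\|_{[L:k+1]}\le(O(\gamma^L)+O_L(c))|\hat x|.
\]
Choose $L$ large and then $c$ small. The right-hand side is then at most~$r$, which closes the induction on~$k$. The same bound makes the cost after time~$L$ at most $\eta|\hat x|^2/2$.
\end{proof}

For $\rho=1$, we need a finer estimate. It rests on resolvent bounds of the kind used for pseudospectra~\cite{TE}.

\begin{proposition}\label{prop:marg}
Let $\rho=1$, and consider the linearized plant with a sufficiently small sublevel set~$S$. There is $c>0$ such that $\hat V_N(x)\le V_\infty(x)+o(1)|x|^2$ on~$S$ as $\eps\to0$. The bound is uniform over all $\eps$-accurate models, $T\le c\,\eps^{-1/s}\log(1/\eps)$, and $N\ge T$.
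\end{proposition}
\begin{proof}
Apply $u_k=Gx_k$. Between re-liftings, $z_{k+1}=\hat Zz_k$, where $\hat Z=Z+O(\eps)$ and $Z=\left(\begin{smallmatrix}A_c&C\\0&H\end{smallmatrix}\right)$. Let $\Sigma$ be the set of eigenvalues of~$H$ on the unit circle. The resolvent $(\zeta-Z)^{-1}$ is $O(\operatorname{dist}(\zeta,\Sigma)^{-s})$ for $1<|\zeta|\le2$, and bounded for $|\zeta|\ge2$.

Let $\delta$ be a large fixed multiple of $\eps^{1/s}$. A Neumann series shows that $|(\zeta-\hat Z)^{-1}|\le2|(\zeta-Z)^{-1}|$ for $|\zeta|\ge1+\delta$. For $z=(x,0)$, we have $(\zeta-Z)^{-1}z=((\zeta-A_c)^{-1}x,0)=O(|x|)$. By the resolvent identity,
\[
|(\zeta-\hat Z)^{-1}z-(\zeta-Z)^{-1}z|\lesssim\eps\operatorname{dist}(\zeta,\Sigma)^{-s}|x|,\qquad|\zeta|=1+\delta.
\]
Parseval's identity on this circle gives
\[
\sum_{k\ge0}(1+\delta)^{-2k}|\hat Z^kz-Z^kz|^2\lesssim\eps^2\delta^{1-2s}|x|^2\lesssim\delta|x|^2.
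\]
For small $c$ and~$\eps$, we have $T\le\log(1/\delta)/(4\delta)$, so $(1+\delta)^{2T}\le\delta^{-1/2}$. Over one period, the prediction from~$x$ is therefore within $O(\delta^{1/4})|x|$ of $(A_c^kx)_k$ in~$\ell^2$.

It follows that $|x_{jT}|_P$ decreases geometrically in~$j$, uniformly in~$T$. The deviation created in period~$j$, continued by~$A_c$, has $\ell^2$-norm $O(\delta^{1/4})|x_{jT}|$. Summing over~$j$, the whole prediction is within $O(\delta^{1/4})|\hat x|$ of the LQR trajectory. It is admissible for small~$S$, and the LQR cost is $|\hat x|_P^2\le V_\infty(\hat x)$.
\end{proof}

\subsection{Instability above the threshold}

\noindent
Fix $a\in\R^n$ and $b\in\R^m$ with $|b|_{\bar R}=1$. We construct models in which an unstable mode~$\lambda$ of the defect appears to be controllable. The cheapest way to cancel it will be the deviation
\begin{equation}\label{eq:mirror}
\bar v_k=\re(\lambda^{-k})\,b\,a^\top\hat x
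\end{equation}
from the LQR feedback. This is the classical reflection of an unstable pole under minimum-energy control~\cite{KS}. We use the inner product $\langle v,v'\rangle=\sum_kv_k^\top\bar Rv_k'$, for which
\begin{equation}\label{eq:orth}
\langle\bar v,v-\bar v\rangle=a^\top\hat x\,\re\sum_k\lambda^{-k}b^\top\bar R(v_k-\bar v_k).
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\rho\ge1$. There is a family of $O(\eps)$-accurate models, independent of $T$ and~$N$, such that $\hat G\to G+ba^\top$ as $\eps\to0$, uniformly in $N\ge T$, provided that
\[
\eps\theta^T\to\infty\quad\text{if }\rho>1,\qquad T\ge17\,\eps^{-1/s}\log(1/\eps)\quad\text{if }\rho=1.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:exp}, it suffices to perturb $(K_0,\calB)$ by~$O(\eps)$.

\emph{Step 1: a visible unstable mode.} We choose real matrices $C',H'$ within $O(\eps)$ of $C,H$, a number~$\lambda$, and a unit vector~$\xi$, which is real if $\lambda$ is real. Write $\chi=C'\xi$.
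\begin{itemize}
\item[(a)] If $\rho>1$ and $\theta=\rho_o$, keep $C$ and~$H$. Take an eigenpair $(\lambda,\xi)$ of~$H_o$ with $|\lambda|=\rho_o$. Then $\chi\ne0$ by observability.
\item[(b)] If $\rho>1$ and $\theta>\rho_o$, keep~$H$. Take an eigenpair of~$H$ with $|\lambda|=\rho$.
\item[(c)] If $\rho=1$, take a Jordan block of size~$s$ with eigenvalue~$\lambda_0$, $|\lambda_0|=1$. Add $\eps\lambda_0^s$ to its lower left entry. If $\lambda_0\notin\R$, make the conjugate change in the conjugate block. The resulting $H'$ has an eigenpair with $\lambda=(1+\eps^{1/s})\lambda_0$.
\end{itemize}
In (b) and~(c), add $\pm\eps$ to an entry of~$C$ in a column where $\xi$ has its largest entry. One of the signs gives $|\chi|\gtrsim\eps$.

Set $\delta=|\lambda|-1\lesssim1$ and $t=\eps\delta^3$. In case~(c), $|\chi|t\delta^3\gtrsim\eps^8$ and $|\lambda|^T\ge e^{\delta T/2}\ge\eps^{-17/2}$. In all cases, the hypothesis therefore gives
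\begin{equation}\label{eq:scale}
|\chi|\,t\,\delta^3|\lambda|^T\to\infty,\qquad\text{hence}\quad|\lambda|^{-T}=o(\delta^6),\quad\delta T\to\infty.
\end{equation}

\emph{Step 2: the model.} With $v=u-Gx$, consider
\[
x^+=Ax+Bu+C'\tilde w,\qquad\tilde w^+=H'\tilde w+t\re(\xi)\,b^\top\bar Rv.
\]
Let $\nu=-\sum_{k\ge0}\lambda^{-k-1}\re(\lambda^{-k})$, so that $|\nu|\le1/\delta$. Our linear predictor is this system, written in the coordinates $x$ and $w=\tilde w-t\re(\xi\nu)a^\top x$. It differs from $(K_0,\calB)$ by $O(\eps+t/\delta)=O(\eps)$. Starting from $w_0=0$, we have $\tilde w_k=t\re(\xi\omega_k)$, modulo~$W$ in case~(a), where
\begin{equation}\label{eq:red}
\begin{aligned}
x_{k+1}&=A_cx_k+Bv_k+e_k,& e_k&=t\re(\chi\omega_k),\\
\omega_{k+1}&=\lambda\omega_k+b^\top\bar Rv_k,&\omega_0&=\nu a^\top\hat x.
\end{aligned}
\end{equation}
Each re-lifting restarts~\eqref{eq:red} from the current state. Summing~\eqref{eq:ric} gives, for $L\le T$,
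\begin{equation}\label{eq:sum}
\Big|\sum_{k<L}\big(\ell(x_k,u_k)-|v_k|_{\bar R}^2\big)+|x_L|_P^2-|\hat x|_P^2\Big|\lesssim\|e\|\big(\|x\|+\|e\|\big),
\end{equation}
where the norms run over $e_0,\dots,e_{L-1}$ and $x_1,\dots,x_L$. By linearity, assume $|\hat x|=1$.

\emph{Step 3: an upper bound on the cost.} For $v=\bar v$, the choice of $\nu$ gives
\[
\omega_k=-\sum_{j\ge k}\lambda^{k-j-1}b^\top\bar R\bar v_j=O(\delta^{-1}|\lambda|^{-k}).
\]
Thus $\|e\|\lesssim t\delta^{-3/2}=o(\delta^{1/2})$ and $\|x\|+\|\bar v\|\lesssim\delta^{-1/2}$. By~\eqref{eq:sum}, the first period costs at most
\begin{equation}\label{eq:ub}
|\hat x|_P^2+\langle\bar v,\bar v\rangle+o(1)\lesssim\delta^{-1}.
\end{equation}
Since $A_c$ is Schur, $|x_T|^2\lesssim\gamma^T+|\lambda|^{-T}$ for some $\gamma<1$. This is $o(\delta)$ by~\eqref{eq:scale}. Repeating the construction in all later periods therefore adds only~$o(1)$. So \eqref{eq:ub} bounds the optimal cost for every~$N$.

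\emph{Step 4: the optimal control.} Now let $(x,v)$ be optimal. By~\eqref{eq:ub}, $\|x\|+\|v\|\lesssim\delta^{-1/2}$ on $[0:T-1]$. Hence $|e_{T-3}|+|e_{T-2}|\lesssim\delta^{-1/2}$. Either $\lambda$, $\chi$, and $\omega_k$ are real, or $\lambda$ is non-real with a fixed argument. In both cases, $|\re(\chi\omega_k)|+|\re(\chi\lambda\omega_k)|\gtrsim|\chi||\omega_k|$. Consequently,
\begin{equation}\label{eq:end}
t|\chi||\omega_{T-3}|\lesssim\delta^{-1/2}.
\end{equation}
Solving~\eqref{eq:red} backwards gives
\begin{equation}\label{eq:back}
\omega_k=\lambda^{k-T+3}\omega_{T-3}-\sum_{j=k}^{T-4}\lambda^{k-j-1}b^\top\bar Rv_j.
\end{equation}
By~\eqref{eq:end}, Young's inequality, and~\eqref{eq:scale},
\[
\|e\|_{[0:T/2]}\lesssim|\lambda|^{-T/2}\delta^{-1}+t\delta^{-3/2}=o(\delta^{1/2}).
\]
Choose $L\in[T/4:T/2]$ with $|x_L|^2\lesssim1/(\delta T)=o(1)$. Then $|\lambda|^{-L}/\delta=o(1)$. From now on, inner products run over $k<L$. By \eqref{eq:sum} and~\eqref{eq:ub},
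\[
\langle v,v\rangle\le\langle\bar v,\bar v\rangle+o(1).
\]
Next, use~\eqref{eq:back} at $k=0$, together with $\omega_0=-\sum_j\lambda^{-j-1}b^\top\bar R\bar v_j$. Bounding the terms $j\ge L$ by the Cauchy--Schwarz inequality,
\[
\Big|\sum_{j<L}\lambda^{-j}b^\top\bar R(v_j-\bar v_j)\Big|\lesssim\frac{|\lambda|^{-T}\delta^{-1/2}}{t|\chi|}+\frac{|\lambda|^{-L}}{\delta}=o(1).
\]
By~\eqref{eq:orth}, $\langle\bar v,v-\bar v\rangle=o(1)$. Therefore
\[
\langle v-\bar v,v-\bar v\rangle=\langle v,v\rangle-\langle\bar v,\bar v\rangle-2\langle\bar v,v-\bar v\rangle\le o(1).
\]
In particular, $u_0=G\hat x+ba^\top\hat x+o(1)$.
\end{proof}

Combining the three propositions gives our main result.

\begin{theorem}[Critical re-lifting period]\label{thm:main}
Let Assumptions~\ref{ass:inv} and~\ref{ass:lin} hold. There are $N_0\in\mathbb N$ and $c_1,c_2>0$ such that, for each $\eta\in(0,1)$ and all sufficiently small~$\eps$, the following holds.
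\begin{enumerate}
\item[(i)] If $\rho<1$, then $(\eps,T)$ is safe for every~$T$.
\item[(ii)] If $\rho=1$, then $(\eps,T)$ is safe for $T\le c_1\eps^{-1/s}\log(1/\eps)$, and unsafe for $T\ge c_2\eps^{-1/s}\log(1/\eps)$.
\item[(iii)] If $\rho>1$, then $(\eps,T)$ is safe for $T\le(1-\eta)\log(1/\eps)/\log\theta$, and unsafe for $T\ge\log(1/\eps)/\log\theta+c_2$.
\end{enumerate}
In particular, MPC without re-lifting has a positive error tolerance for local exponential stability, uniform in $N\ge N_0$, if and only if $\rho<1$.
\end{theorem}
\begin{proof}
For safety, apply Lemma~\ref{lem:near} to the linearized plant, for which the hypothesis on~$W$ in Proposition~\ref{prop:upper} is automatic. In~(i), use that proposition with $q=1$. In~(ii), use Proposition~\ref{prop:marg}. In~(iii), use Proposition~\ref{prop:upper} with $q>\theta$ such that $(1-\eta)\log q<\log\theta$, so that $\eps q^T\to0$.

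Since $B\ne0$, we can choose $b$ and~$a$ with $\operatorname{tr}(A_c+Bba^\top)>n$. Every nearby matrix has spectral radius greater than one. Proposition~\ref{prop:lower} and Lemma~\ref{lem:lin} give the unsafe ranges. Passing from accuracy $O(\eps)$ to accuracy~$\eps$ only changes~$c_2$.
\end{proof}

\section{Loss of practical asymptotic stability}\label{sec:PAS}

\noindent
The instability in Theorem~\ref{thm:main} might be confined to a ball that shrinks with~$\eps$, or to exceptional errors. We now exclude both possibilities for $\rho>1$, assuming~\eqref{eq:R} and a cyclic~$H$.

\begin{proposition}\label{prop:nonlin}
Let $\rho>1$, let \eqref{eq:R} hold, and let $H$ be cyclic. Let $q\in(1,\theta)$, $\eta>0$, $a\in\R^n$, and $|b|_{\bar R}=1$. Then there are $r,\eps_0>0$ and a non-empty bounded open set~$\mathcal O$ with the following property. For every model $(F,h)+\eps E$ with $E\in\mathcal O$ and $\eps\le\eps_0$, and all $N\ge T$ with $\eps q^T\ge1$, Algorithm~\ref{alg} is feasible for $|x|\le r$ and
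\[
|\mu(x)-(G+ba^\top)x|\le\eta|x|\qquad\text{for }|x|\le r.
\]
\end{proposition}

For a single input, the controller can thus be made to imitate any linear feedback on a fixed ball, by arbitrarily accurate models.

\begin{proof}
\emph{Step 1: the error direction.} If $\theta=\rho_o$, let $\lambda$ be an eigenvalue of~$H_o$ of modulus~$\rho_o$, with a left eigenvector~$y$ extended by zero on~$W$. Otherwise, let $\lambda$ be an eigenvalue of~$H$ of modulus~$\rho$, with left eigenvector~$y$. In both cases, $y^\top H=\lambda y^\top$.

Let $\xi$ be a real cyclic vector of~$H$, so that no left eigenvector annihilates it. Let $\Pi$ be the spectral projection of~$H$ for the eigenvalues of modulus at least one. With the inverse of $H$ taken on the range of~$\Pi$, set
\[
\Gamma=-\sum_{k\ge0}\re(\lambda^{-k})H^{-k-1}\Pi\xi\,a^\top.
\]
By Lemma~\ref{lem:exp}, we can choose $E^0$ so that the derivative of $(\hat K_0,\hat\calB)$ in the direction~$E^0$ takes any prescribed value. We prescribe its blocks from $x$ to~$w$ and from $u$ to~$w$ as
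\[
H\Gamma-\Gamma A-\xi b^\top\bar RG\qquad\text{and}\qquad\xi b^\top\bar R-\Gamma B.
\]
Its blocks $Y_1$ from $W$ to~$x$, and $Y_2$ from $W$ to~$W^\perp$, are chosen such that
\[
\tilde C=\begin{pmatrix}C_o&Y_1\end{pmatrix},\qquad\tilde H=\begin{pmatrix}H_o&Y_2\\0&H_W\end{pmatrix}
\]
is an observable pair. This is possible by the Hautus test. Indeed, as $(C_o,H_o)$ is observable, the test can only fail if $(Y_1\xi',Y_2\xi')$ lies in the range of $\left(\begin{smallmatrix}C_o\\H_o-\lambda'\end{smallmatrix}\right)$ for an eigenpair $(\lambda',\xi')$ of~$H_W$. This range is a proper subspace, and $H_W$ has finitely many eigendirections. So only finitely many proper subspaces of pairs $(Y_1,Y_2)$ are excluded.

Consider arbitrary sequences $E\to E^0$, $\eps\to0$, and $0\ne\hat x\to0$, with $N\ge T$ and $\eps q^T\ge1$. In particular, $T\to\infty$. It suffices to prove eventual feasibility and $\mu(\hat x)=(G+ba^\top)\hat x+o(|\hat x|)$ along them. The proposition then follows by contradiction, with $\mathcal O$ a ball around~$E^0$.

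\emph{Step 2: an upper bound on the cost.} Put $\omega=w/\eps+\Gamma x$ and $v=u-Gx$. By \eqref{eq:x}, \eqref{eq:w}, and the choice of~$E^0$, a step without re-lifting reads
\begin{equation}\label{eq:limit}
x^+=A_cx+Bv,\qquad\omega^+=H\omega+\xi b^\top\bar Rv,
\end{equation}
up to a remainder $o(|x|+|\omega|+|v|)$ as $(x,\omega,v,\eps,E-E^0)\to0$. The initial value is $(\hat x,\Gamma\hat x)$.

Under the control~\eqref{eq:mirror}, the solution $(\bar x,\bar\omega)$ of~\eqref{eq:limit} decays exponentially. This is clear for $\bar x$ and $(I-\Pi)\bar\omega$. For the remaining part, the definition of~$\Gamma$ gives
\[
\Pi\bar\omega_k=-\sum_{j\ge k}\re(\lambda^{-j})H^{k-j-1}\Pi\xi\,a^\top\hat x.
\]
Moreover, \eqref{eq:limit} is stabilizable by the Hautus test. Apply $\bar v_k$ to the predictor, plus a stabilizing linear feedback of $\zeta_k=(x_k-\bar x_k,\omega_k-\bar\omega_k)$. In an adapted norm and for some $\gamma<1$,
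\[
|\zeta_{k+1}|\le(\gamma+o(1))|\zeta_k|+o(1)\gamma^k|\hat x|,\qquad\zeta_0=0,
\]
as long as $|\zeta_k|\le|\hat x|$. By induction, $|\zeta_k|\le o(1)\gamma_1^k|\hat x|$ for any fixed $\gamma_1\in(\gamma,1)$.

Hence the first period is admissible and ends with $x_T=o(|\hat x|)$. These estimates are uniform over initial states of norm at most~$|\hat x|$, so we may repeat the construction in all later periods. With~\eqref{eq:ric}, we obtain
\begin{equation}\label{eq:ub2}
\hat V_N(\hat x)\le|\hat x|_P^2+\langle\bar v,\bar v\rangle+o(|\hat x|^2).
\end{equation}

\emph{Step 3: the defect at the end of the first period.} Consider an optimal prediction. By~\eqref{eq:ub2}, $|x_k|+|u_k|\lesssim|\hat x|$ for $k<T$. Thus $\Lambda_k=o(1)$ and $e_k=O(|\hat x|)$, uniformly in $k\le T-2$.

Let $D=\operatorname{diag}(I,\eps I)$ on $W^\perp\oplus W$. By~\eqref{eq:R}, the blocks of $\hat K_{u_k}$ from $W$ to~$x$ and from $W$ to~$W^\perp$ are $\eps(Y_1+o(1))$ and $\eps(Y_2+o(1))$. So \eqref{eq:x} and~\eqref{eq:w} give, for $k\le T-2$,
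\begin{align*}
w_{k+1}&=(H+o(1))w_k+O(\eps|\hat x|),\\
Dw_{k+1}&=(\tilde H+o(1))Dw_k+O(\eps|\hat x|),\qquad(\tilde C+o(1))Dw_k=O(|\hat x|).
\end{align*}
Observability of $(\tilde C,\tilde H)$ yields $|Dw_{T'}|\lesssim|\hat x|$ for $T'=T-1-n_w$.

\emph{Step 4: the mode $\lambda$ is cancelled.} Define $(\vartheta_k,Z,q_1)$ as $(Dw_k/\eps,\tilde H,q)$ if $\theta=\rho_o$, and as $(w_k/\eps,H,q^2)$ otherwise. In both cases, $1<q_1<|\lambda|$. Since $1/\eps\le q^T$, Step~3 gives
\[
\vartheta_{k+1}=(Z+o(1))\vartheta_k+O(|\hat x|),\qquad\vartheta_0=0,\qquad|\vartheta_{T'}|\lesssim q_1^T|\hat x|.
\]
Choose $\sigma\in(q_1,|\lambda|)$ such that $Z/\sigma$ has no eigenvalue on the unit circle. In the recursion for $\sigma^{-k}\vartheta_k$, solve the stable part forwards from~$0$ and the unstable part backwards from~$T'$. This gives
\[
\max_{k\le T'}\sigma^{-k}|\vartheta_k|\lesssim\sigma^{-T'}|\vartheta_{T'}|+|\hat x|+o(1)\max_{k\le T'}\sigma^{-k}|\vartheta_k|.
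\]
Hence $|\vartheta_k|\lesssim\sigma^k|\hat x|$. As $y^\top w_k/\eps=y^\top\vartheta_k$, we get $|y^\top\omega_k|\lesssim\sigma^k|\hat x|$ for $k\le T'$.

Divide all quantities by $|\hat x|$. Every subsequence has a further subsequence along which $x_k$ and $v_k$ converge for each~$k$. By induction, so does~$\omega_k$, and the limit solves~\eqref{eq:limit}. We keep the notation for the limit. It satisfies $\lambda^{-k}y^\top\omega_k\to0$. The same is true for~$\bar\omega$, which has the same initial value. Subtracting and using $y^\top\xi\ne0$,
\[
\sum_{k\ge0}\lambda^{-k}b^\top\bar R(v_k-\bar v_k)=0.
\]
So $v-\bar v$ is orthogonal to~$\bar v$ by~\eqref{eq:orth}. Fatou's lemma, \eqref{eq:ub2}, and~\eqref{eq:ric} give $\langle v,v\rangle\le\langle\bar v,\bar v\rangle$. Therefore $v=\bar v$, and in particular $v_0=ba^\top\hat x$.
\end{proof}

\begin{theorem}[Threshold for practical stability]\label{thm:PAS}
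Let Assumptions~\ref{ass:inv} and~\ref{ass:lin} and Condition~\eqref{eq:R} hold, and let $\rho>1$.
\begin{enumerate}
\item[(i)] For each $q>\theta$, there are $c>0$ and $N_0$ such that \eqref{eq:lyap} holds for every $\eps$-accurate model if $\eps q^T\le c$ and $N\ge\max\{T,N_0\}$. The origin is then exponentially stable on~$S$, with uniform constants.
\item[(ii)] Let $H$ be cyclic and $q\in(1,\theta)$. There are $r,\eps_0>0$ and a non-empty bounded open set~$\mathcal O$ with the following property. For every model $(F,h)+\eps E$ with $E\in\mathcal O$ and $\eps\le\eps_0$, and all $N\ge T$ with $\eps q^T\ge1$, there are closed-loop solutions from arbitrarily small initial states that leave the ball of radius~$r$. In particular, \eqref{eq:PAS} fails for this~$r$ and every $\beta\in\mathcal{KL}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:near}. For~(ii), choose $a$ and~$b$ such that $A_1=A_c+Bba^\top$ has trace greater than~$n$. Apply Proposition~\ref{prop:nonlin} with a small~$\eta$. After reducing~$r$ to control the linearization error of~$f$, the hypothesis of Lemma~\ref{lem:lin}(i) holds on the ball of radius~$r$.
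\end{proof}

For small~$\eps$, the models in~(ii) stabilize the plant on all of~$S$ if they are used with $T=1$ and $N\ge N_0$. The failure is thus caused by the period alone.

With exact data of full rank, EDMD recovers the generators exactly under Assumption~\ref{ass:inv}. We therefore consider noisy data. Let $d$ states be drawn i.i.d.\ from~$\bX$ such that $(1,\Phi)$ has a non-singular second-moment matrix. For the zero input and each unit input, let the time derivatives of~$\Phi$ at these states be measured with additive noise. The noise vectors are i.i.d., independent of the states, and centered, with a positive definite covariance matrix. The model is fitted by least squares, without a constant term for the zero input, as in~\cite{BGSW}.

\begin{corollary}\label{cor:data}
Let the assumptions of Theorem~\ref{thm:PAS} hold with cyclic~$H$. Let $T$ and $N\ge\max\{T,N_0\}$ depend on~$d$, and let $d\to\infty$. If $d\ge q^{2T}$ for some $q>\theta$, then \eqref{eq:lyap} holds with probability tending to one. If $d\le q^{2T}$ for some $q\in(1,\theta)$, then there is $r>0$ such that \eqref{eq:PAS} fails with a probability that is eventually bounded away from zero.
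\end{corollary}
\begin{proof}
Write the estimate as $(F,h)+d^{-1/2}E_d$. By the central limit theorem and the law of large numbers, the rescaled errors of the $m+1$ regressions converge jointly in distribution to independent non-degenerate Gaussians. Since $E_d$ is an invertible linear image of these errors, it converges to a non-degenerate Gaussian~$E_\infty$.

In the first case, fix $q'\in(\theta,q)$. Then $d^{-1/2}|E_d|(q')^T\to0$ in probability, and Theorem~\ref{thm:PAS}(i) applies. In the second case, use Theorem~\ref{thm:PAS}(ii) with $\eps=d^{-1/2}$, and note that $\liminf_d\mathbb P(E_d\in\mathcal O)\ge\mathbb P(E_\infty\in\mathcal O)>0$.
\end{proof}

\section{Examples}\label{sec:ex}

\noindent
The case $\rho>1$ is not exotic. By~\eqref{eq:exact}, $\varphi(f(x,0))=H\varphi(x)$. If $x$ lies on the unstable manifold of the origin, then $\varphi(x)=H^k\varphi(x_{-k})$ along a backward orbit $x_{-k}$ that decays exponentially. Hence $\rho>1$ as soon as $\varphi$ does not vanish identically on this manifold.

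First, consider the system from~\cite[Section~5.2]{BBPK},
\[
\dot x_1=\alpha x_1+u,\qquad\dot x_2=-x_2+x_1^2,\qquad\varphi(x)=x_1^2,\qquad\alpha>0.
\]
The dictionary is invariant, since $\frac{\mathrm d}{\mathrm dt}x_1^2=2\alpha x_1^2+2ux_1$. Here $H=e^{2\alpha\Delta t}$ and $C\ne0$, so $W=\{0\}$ and $\theta=H$. Both theorems apply. The critical prediction time between two re-liftings is $T\Delta t\sim\log(1/\eps)/(2\alpha)$.

Second, take $\dot x=\alpha x+u$, $\alpha>0$, with all monomials up to degree $p\ge2$. Then $C=0$, and $H$ has the simple eigenvalues $e^{j\alpha\Delta t}$, $j\in[2:p]$. Again both theorems apply, now with $\theta=\sqrt\rho$. The critical time is $T\Delta t\sim2\log(1/\eps)/(p\alpha)$. Doubling the degree halves it, although all these dictionaries are exactly invariant.

Third, take the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with all monomials up to degree $p\ge2$. On homogeneous polynomials of degree~$j$, the generator $x_2\partial_{x_1}$ is a single nilpotent Jordan block of size $j+1$. Thus $\rho=1$ and $s=p+1$. The critical period for local exponential stability is of order $\eps^{-1/(p+1)}\log(1/\eps)$.

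\section{Conclusions}\label{sec:concl}

\noindent
We determined how far the step-by-step re-lifting in~\cite{BGSW} can be relaxed on an invariant dictionary. Under Assumption~\ref{ass:lin}, the transversal spectrum fixes the critical period for local exponential stability, including its leading constant if $\rho>1$. In that case, under~\eqref{eq:R} and for cyclic~$H$, the same threshold governs semi-global and practical stability. We have not determined the semi-global threshold for $\rho=1$ or without these two conditions. Finally, the lower bounds concern unstructured errors, such as those of least squares. A model that leaves the graph of~$\varphi$ exactly invariant creates no defect and needs no re-lifting.

\end{document}
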